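# Size of multilayer networks for exact learning by continuous odd rules: topological approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Elisseeff and Paugam-Moisy placed the number of hidden units needed to learn $N_P$ examples exactly, from $\mathbb R^{N_I}$ to $\mathbb R^{N_S}$, between $N_PN_S/(N_I+N_S)$ and about twice that value. Their construction, once symmetrized, is continuous in the targets and changes sign with them. We prove that every learning rule with these two properties needs at least $2(N_P-1)N_S/(N_I+N_S+8)$ hidden units when $N_S\le N_I$. This holds for all inputs, and for every continuous transfer function $f$ with finite limits such that $f(t)+f(-t)$ is not constant, for instance the gaussian. For tanh and the logistic function, the bound holds with $N_P-N_L$ in place of $N_P-1$ when the inputs lie on $N_L$ parallel lines. For analytic sigmoids and gaussians we prove nearly matching upper bounds in both settings. For such rules, the factor 2 and the denominator $N_I+N_S$ are therefore asymptotically optimal in high input dimension.

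## 1 RELATED WORKS

The size of a network that learns a finite set exactly was studied by Baum [3] and Sontag [13]. Elisseeff and Paugam-Moisy [10] considered one hidden layer and several real outputs. They found that $\lceil N_PN_S/(N_I+N_S)\rceil$ hidden units are necessary, and they sketched a proof that $2\lceil N_P/(N_I+N_S)\rceil N_S$ are sufficient. The lower bound counts weights. The upper bound subtracts two nearby copies of a network whose Jacobian has full rank.

The same doubling appears in Bubeck et al. [4], Zhang et al. [16], Madden and Thrampoulidis [12], and Madden [11]. For one output and a very wide class of transfer functions, [12] shows that about $2N_P/N_I$ units suffice on generic inputs. The lower bound there is again the weight count, and we know of no better one for smooth units in high dimension. Asking that the weights be continuous in the targets, as in DeVore, Howard and Micchelli [9], brings in the Borsuk–Ulam theorem, but its usual application also returns the weight count.

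We show that continuity together with sign symmetry forces the factor 2, under the assumptions stated in the abstract. The proof uses the K-theory of the permutation bundle of a configuration of points. Cohen and Handel [7] and Chisholm [5] applied this bundle to linear interpolation, and its order was studied by Yang [15] and by Cohen, Cohen, Kuhn and Neisendorfer [6]. For earlier uses of K-theory in Borsuk–Ulam problems, see [8, 14].

Section 2 defines learning rules and section 3 proves the bounds. Section 4 shows that neither of the two properties can be dropped, and treats units with thresholds.

## 2 THE NETWORK AS A FUNCTION OF ITS TARGETS

### 2.1 ARCHITECTURE AND NOTATIONS

We use the model of [10], with $N_I$ inputs, $N_H$ hidden units of transfer function $f$, and $N_S$ linear outputs. Hidden unit $h$ has input weights $w_h\in\mathbb R^{N_I}$ and output weights $v_h\in\mathbb R^{N_S}$. The list $W$ of all weights defines the function
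$$\varphi_W(x)=\sum_{h=1}^{N_H}v_h\,f(w_h\cdot x),\qquad x\in\mathbb R^{N_I}.$$
The inputs $x_1,\dots,x_{N_P}$ are fixed, and $g(W)$ is the $N_P\times N_S$ matrix with rows $\varphi_W(x_p)$.

As in [10], an *$\mathcal H$-function* is a $C^1$ function with finite limits at $\pm\infty$ such that $f'(at)/f'(t)\to0$ as $t\to\pm\infty$, whenever $|a|>1$. Taking $a=2$ gives $|f'(2t)|\le|f'(t)|/4$ for large $|t|$, so $tf'(t)\to0$.

We call $f$ *point-symmetric* if $f(t)+f(-t)$ is constant. The logistic function and $\tanh t$ are point-symmetric. The gaussian $e^{-t^2}$ and the shifted sigmoids $\tanh(t-\theta)$, $\theta\ne0$, are not. All of these are $\mathcal H$-functions.

### 2.2 LEARNING RULES

Output weights can be rescaled, so it is enough to learn the target matrices $T$ of Euclidean norm 1. They form a sphere $\mathbb S$. A *learning rule* is a map $T\mapsto W(T)$ defined on $\mathbb S$, and we write $\varphi_T$ for $\varphi_{W(T)}$. The rule may depend on the inputs in any way.

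**Definition 1** *A learning rule is*

- exact *if $g(W(T))=T$ for all $T\in\mathbb S$;*
- continuous *if the weights $W(T)$ are bounded on $\mathbb S$ and $\varphi_T(x)$ is continuous in $T$ for each $x\in\mathbb R^{N_I}$;*
- odd *if $\varphi_{-T}(x)=-\varphi_T(x)$ for all $T\in\mathbb S$ and $x\in\mathbb R^{N_I}$.*

A rule whose weights are continuous in $T$ is continuous in this sense. The definition also allows units to be renumbered, to merge, or to be switched off and reappear elsewhere.

Oddness constrains only the function learned, and not the weights that represent it. Once the rule is extended to all targets by positive scaling, oddness says that multiplying the targets by any real number multiplies the predictions by that number. Linear interpolation methods have both properties.

## 3 FUNDAMENTAL RESULT

### 3.1 PROPERTY OF THE DOUBLING CONSTRUCTION

The construction of [10] becomes odd if its two copies are moved in opposite directions.

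**Lemma 1** *Let $f$ be $C^1$. Suppose that for a network with $M$ hidden units, the Jacobian of $g$ has rank $N_PN_S$ at some point $X$. Then there is an exact, continuous, odd rule with $2M$ hidden units.*

*Proof.* Choose a subspace of the weight space on which the Jacobian at $X$ is an isomorphism onto $\mathbb R^{N_P\times N_S}$. On this subspace, $G(\Delta)=g(X+\Delta)-g(X-\Delta)$ is odd and is a local diffeomorphism at $0$. It therefore has an odd continuous inverse on a closed ball of some radius $\eta>0$. Put
$$\Delta(T)=G^{-1}(\eta T),\qquad \varphi_T=\frac{\varphi_{X+\Delta(T)}-\varphi_{X-\Delta(T)}}{\eta}.$$
This rule has the three properties. ∎

### 3.2 THEOREM

**Theorem 1**

**Lower Bound.** *Let $f$ be continuous and nonconstant, with finite limits at $\pm\infty$. Every exact, continuous, odd learning rule satisfies*
$$N_H\ \ge\ \frac{2\,(N_P-\nu)\,N_S}{\max(N_I,N_S)+N_S+8}\tag{1}$$
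*in each of the following cases:*

*(a) $f$ is not point-symmetric, the inputs are arbitrary, and $\nu=1$;*

*(b) the inputs lie on $N_L$ parallel lines, and $\nu=N_L$.*

**Upper Bound.** *Let $f$ be a real analytic $\mathcal H$-function and let $N_I\ge2$. An exact, continuous, odd rule exists*

*(a) for almost all inputs, with*
$$N_H=\min\Big(N_P,\ 2\Big\lceil\frac{N_P}{N_I+N_S}\Big\rceil N_S\Big);$$

*(b) for almost every choice of $N_L$ lines parallel to the last coordinate axis and of $J$ inputs on each line, so that $N_P=JN_L$, with*
$$N_H\le\frac{2N_PN_S}{N_I+N_S}+2JN_S.$$

In case (a), the ratio of the two bounds tends to 1 when $N_I$ and $N_P/(N_I+N_S)$ tend to infinity. In case (b), which includes tanh and the logistic function, it tends to 1 when $N_S\le N_I$ and $N_I$, $J$ and $N_L/N_I$ tend to infinity.

### 3.3 PROOF OF THE LOWER BOUND

We regard a network as a vector-valued measure, with an atom of mass $v_h$ at $w_h$. The lower bound then follows from a Borsuk–Ulam theorem for such measures.

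Let $U\subset\mathbb R^d$ be open. Let $\Gamma$ be either the trivial group or $\{\pm1\}$. In the second case we assume $U=-U$ and $0\notin U$.

**Proposition 1** *For $T\in S^{N-1}$, let $\mu_T$ be a nonzero, $\Gamma$-invariant, $\mathbb R^s$-valued measure on $U$, supported on at most $m$ orbits of $\Gamma$. Suppose that $\mu_{-T}=-\mu_T$, and that $\int\chi\,d\mu_T$ is continuous in $T$ for every continuous $\chi$ with compact support in $U$. Then*
$$N\le\frac m2\big(\max(d,s)+s+8\big).$$

The proof sorts the points $T$ by the number $j$ of orbits in the support. Each odd $j$ contributes about $s$ dimensions, and each even $j$ about $\max(d,s)$. This alternation produces both the factor 2 and the sum $N_I+N_S$. We first deduce (1) from the proposition.

#### 3.3.1 From networks to measures

Let $f_+$ and $f_-$ be the even and odd parts of $f$.

**Lemma 2** *Let $f$ be continuous with finite limits at $\pm\infty$. Suppose that a finite sum $\sum_w\alpha(w)f(w\cdot x)$ is constant in $x$, and let $w\ne0$. If $f_+$ is nonconstant, then $\alpha(w)+\alpha(-w)=0$. If $f_-$ is nonconstant, then $\alpha(w)-\alpha(-w)=0$.*

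*Proof.* Choose $x_0$ so that the numbers $|w\cdot x_0|$ are positive and distinct for the different pairs $\pm w\ne0$ that occur. Restrict the sum to the line $\mathbb Rx_0$ and take its even or odd part. This gives a relation
$$\sum_ic_i\,F(\lambda_it)=\text{const},\qquad F=f_\pm,$$
where the $\lambda_i=w_i\cdot x_0$ are positive and distinct, and $c_i=\alpha(w_i)\pm\alpha(-w_i)$. We show that $F$ is constant if some $c_i$ is nonzero.

Fix $\tau\in\mathbb R$ and put $k(t)=F(e^{t+\tau})-F(e^t)$. This function is continuous, tends to $0$ at $\pm\infty$, and satisfies $\sum_ic_ik(t+\log\lambda_i)=0$. Its distributional Fourier transform is therefore supported on the real zeros of $\sum_ic_i\lambda_i^{\mathrm i\omega}$, which are isolated.

Let $\rho$ have a smooth, compactly supported Fourier transform. The transform of $k*\rho$ has finite support, so $k*\rho$ is a finite sum of polynomials multiplied by functions $e^{\mathrm i\omega t}$, with $\omega$ real. It also tends to $0$ at infinity, so it vanishes. As $\rho$ is arbitrary, $k=0$. As $\tau$ is arbitrary, $F$ is constant on $(0,\infty)$, and hence everywhere by continuity and parity. ∎

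Let $\delta_w$ be the Dirac mass at $w$. In case (b) of the theorem, let $u$ be the direction of the lines. We define $U$, $\Gamma$ and measures $\varepsilon_w$ as follows.

| Transfer function | $U$ | $\Gamma$ | $\varepsilon_w$ |
|---|---|---|---|
| $f_+$ and $f_-$ nonconstant | $w\ne0$ | $\{1\}$ | $\delta_w$ |
| even | $w\neq0$ | $\{\pm1\}$ | $\delta_w+\delta_{-w}$ |
| point-symmetric | $w\cdot u>0$ | $\{1\}$ | $\delta_w-\delta_{-w}$ |

The first two rows cover case (a), which implies case (b) for these functions. The third row covers the rest of case (b).

Let $\mu_W$ be the restriction of $\sum_hv_h\varepsilon_{w_h}$ to $U$. It is $\Gamma$-invariant and supported on at most $N_H$ orbits. It has three further properties.

1. If $\varphi_W=\varphi_{W'}$, then $\mu_W=\mu_{W'}$. This is Lemma 2, applied to each output of $\varphi_W-\varphi_{W'}$.
2. If $\mu_W=0$, then $\varphi_W$ is constant in the first two rows, and constant on every line of direction $u$ in the third. Indeed, in the third row the units with $w_h\cdot u\ne0$ add up to a constant, and the others do not vary along $u$.
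3. For $\chi$ continuous with compact support in $U$, the integral $\int\chi\,d\mu_W$ is continuous in $W$.

Take an exact, continuous, odd rule and put $\mu_T=\mu_{W(T)}$. Property 1 gives $\mu_{-T}=-\mu_T$.

Let $T_i\to T$. The weights are bounded, so every subsequence has a further subsequence along which $W(T_i)$ converges to some $W^*$. Then $\varphi_{W^*}=\varphi_T$, and so $\mu_{W^*}=\mu_T$. By property 3, $\int\chi\,d\mu_{T_i}\to\int\chi\,d\mu_T$.

Now keep only the targets whose columns sum to zero over all the inputs (first two rows), or over the inputs of each line (third row). They form a subspace of dimension at least $(N_P-\nu)N_S$. If such a unit target had $\mu_T=0$, property 2 would make $g(W(T))$ orthogonal to $T$, contrary to exactness. Proposition 1 thus applies on the unit sphere of this subspace, with $d=N_I$, $s=N_S$ and $m=N_H$. It gives (1).

#### 3.3.2 Facts from K-theory

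For a compact Hausdorff space $Y$, let $K(Y)$ be the Grothendieck ring of complex vector bundles on $Y$. The order stated in (K1) is due to Adams [1, Theorem 7.3]. The other facts are standard; see [2].

**(K1)** Let $L$ be the complexified tautological line bundle on $\mathbb RP^{N-1}$, and let $\xi=1-L$. Then $\xi^r=2^{r-1}\xi$ for $r\ge1$, and $\xi$ has additive order exactly $2^{\lceil N/2\rceil-1}$. Hence $\xi^r=0$ implies $N\le2r$.

**(K2)** Suppose that a double covering of $Y$ has a continuous odd map to $\mathbb R^k\setminus\{0\}$. Its associated complex line bundle $\ell$ is then pulled back from $\mathbb RP^{k-1}$, so $2^{\lceil k/2\rceil-1}(1-\ell)=0$.

**(K3)** A finite covering $p:Y'\to Y$ defines an additive map $p_*:K(Y')\to K(Y)$ by direct sum over the fibres. It satisfies $p_*p^*\alpha=\alpha\cdot p_*1$.

**(K4)** A class that vanishes on a closed set vanishes on a closed neighbourhood of that set. If $Y=A\cup B$ with $A$ and $B$ closed, $\alpha|_A=0$ and $\beta|_B=0$, then $\alpha\beta=0$.

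**(K5)** The Adams operation $\psi^2$ is additive, and $\psi^2E=\mathrm{Sym}^2E-\Lambda^2E$ for a bundle $E$. If $E$ has constant rank $k$, then $z=E-k$ is nilpotent, and $\prod_{i=1}^r(\psi^2-2^i)z=0$ for some $r$.

To check the last sentence, note that $E$ is pulled back from a finite complex Grassmannian. There the Chern character is injective, and $\psi^2$ acts as $2^i$ on cohomology of degree $2i$.

The next lemma is a complex, 2-primary form of the known bounds on the order of the permutation bundle [6, 15]. We give a direct proof.

**Lemma 3** *Let $p:Y'\to Y$ be a covering with $k$ sheets. Suppose that some continuous map $\iota:Y'\to\mathbb R^d$ is injective on each fibre. Then $p_*1-k$ is annihilated by an odd multiple of $2^{\lceil d/2\rceil-1}$.*

*Proof.* Put $E=p_*1$ and $z=E-k$. Let $q:Y''\to Y$ be the covering by unordered pairs of distinct points in a fibre. The ordered pairs form a double covering of $Y''$, with line bundle $\ell$. The map $(y,y')\mapsto\iota(y)-\iota(y')$ is odd and never zero. By (K2), $2^{\lceil d/2\rceil-1}(1-\ell)=0$.

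Each fibre of $E$ has a basis indexed by the fibre of $p$. Symmetric and exterior products of these basis vectors give
$$\mathrm{Sym}^2E\cong E\oplus q_*1,\qquad\Lambda^2E\cong q_*\ell.$$
Thus $(\psi^2-1)z=q_*(1-\ell)$, and this class is annihilated by $2^{\lceil d/2\rceil-1}$.

Take $Q(t)=\prod_{i=1}^r(t-2^i)$ as in (K5), and write $Q(1)-Q(t)=Q_1(t)(t-1)$ with $Q_1\in\mathbb Z[t]$. Then
$$Q(1)\,z=Q_1(\psi^2)(\psi^2-1)z.$$
Since $Q(1)$ is odd, the lemma follows. ∎

#### 3.3.3 The covering by atoms

We now prove Proposition 1. Put $P=\mathbb RP^{N-1}$. Let $P_j$ be the set of $[T]\in P$ for which the support of $\mu_T$ consists of exactly $j$ orbits, and put $P_{\le j}=P_1\cup\dots\cup P_j$. By hypothesis, $P_{\le m}=P$.

**Lemma 4** *Each $P_{\le j}$ is closed. For $[T]$ in $P_j$, the positions and masses of the atoms of $\mu_T$ are locally given by continuous functions of $T$.*

*Proof.* Let $c_1,\dots,c_k$ be the atoms of $\mu_{T_0}$. Choose disjoint closed balls $B_i\subset U$ centred at them. Choose continuous functions $\chi_i$, supported in the interior of $B_i$ and equal to 1 near $c_i$.

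For $T$ near $T_0$, every $\int\chi_i\,d\mu_T$ is nonzero, so every $B_i$ contains an atom. The number of atoms is therefore lower semicontinuous, which proves the first claim.

If $\mu_T$ also has exactly $k$ atoms, it has one atom $c_i(T)$ inside each $B_i$, and no others. Repeating the argument with smaller balls shows that $c_i(T)\to c_i$ as $T\to T_0$. For $T$ close enough to $T_0$, the mass of this atom is $\int\chi_i\,d\mu_T$, so it also converges. The point $T_0$ was arbitrary, which proves the second claim. ∎

Put $a=\lceil s/2\rceil$ and $c=\lceil\max(d,s)/2\rceil$. Fix a compact set $Y\subset P_j$, and write $\xi$ also for the restriction to $Y$ of the class in (K1). Its additive order is a power of 2, so odd factors can be cancelled from any integer that annihilates it.

By Lemma 4, the space
$$\widehat Y=\{([T],w):\ [T]\in Y,\ w\text{ is an atom of }\mu_T\}\subset Y\times\mathbb R^d$$
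is a covering $\hat p:\widehat Y\to Y$ with $|\Gamma|j$ sheets. Its quotient by $\Gamma$ is a covering $p$ with $j$ sheets.

Pull the double covering $S^{N-1}\to P$ back to either space. On the resulting double covering, the mass $(T,w)\mapsto\mu_T(\{w\})$ is a continuous odd map to $\mathbb R^s\setminus\{0\}$. It is well defined on orbits because $\mu_T$ is $\Gamma$-invariant. By (K2) and (K3),
$$2^{a-1}\xi\cdot p_*1=0,\qquad 2^{a-1}\xi\cdot\hat p_*1=0.\tag{2}$$

#### 3.3.4 Case of an odd number of orbits

Let $j$ be odd. By (K5), $p_*1=j+z$ with $z^r=0$ for some $r$. Then $j^r=j^r-(-z)^r$ is a multiple of $p_*1$ in $K(Y)$. The first equation of (2) gives $j^r2^{a-1}\xi=0$. Cancelling the odd factor $j^r$, we obtain
$$\xi^{a}=0\quad\text{on }Y.\tag{3}$$

#### 3.3.5 Case of an even number of orbits

Let $j$ be even. Lemma 3 applies to $\hat p$, with $\iota([T],w)=w$. Hence an odd multiple of $2^{c-1}$ annihilates $\hat p_*1-|\Gamma|j$. Since $a\le c$, the second equation of (2) then gives $2^{c-1}|\Gamma|\,j\,\xi=0$.

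Write $\operatorname{ord}_2j$ for the exponent of 2 in $j$. As $|\Gamma|\le2$, we obtain
$$\xi^{\,c+1+\operatorname{ord}_2j}=0\quad\text{on }Y.\tag{4}$$

#### 3.3.6 End of the proof

Let $r_j$ be the exponent in (3) or (4), according to the parity of $j$. We show by induction that $\xi^{r_1+\dots+r_j}$ vanishes on $P_{\le j}$. For $j=1$ this is (3), since $P_1$ is compact.

For $j>1$, the induction hypothesis and (K4) show that $\xi^{r_1+\dots+r_{j-1}}$ vanishes on a closed neighbourhood $A$ of $P_{\le j-1}$ in $P_{\le j}$. The complement in $P_{\le j}$ of the interior of $A$ is a compact subset of $P_j$, so $\xi^{r_j}$ vanishes on it. The second part of (K4) completes the step.

Take $j=m$. Since $a\le c+1$ and $\operatorname{ord}_2(m!)\le m$,
$$\sum_{j=1}^m r_j=\Big\lceil\frac m2\Big\rceil a+\Big\lfloor\frac m2\Big\rfloor(c+1)+\operatorname{ord}_2(m!)\le\frac m2(a+c+3).$$
By (K1),
$$N\le m(a+c+3)\le\frac m2\big(s+\max(d,s)+8\big).$$
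This proves Proposition 1, and with it the lower bound. ∎

### 3.4 PROOF OF THE UPPER BOUND

Part (a) is essentially the bound of [10], where the rank of the Jacobian is only sketched. We prove both parts in full. The first step is the classical separation of ridge functions by directional derivatives.

**Lemma 5** *Let $f$ be real analytic on $\mathbb R$ and not a polynomial. Let $w_1,\dots,w_M$ be nonzero and pairwise non-proportional. If*
$$\sum_h\big[\alpha_hf(w_h\cdot x)+(\beta_h\cdot x)f'(w_h\cdot x)\big]=0\quad\text{for all }x,$$
*then all the scalars $\alpha_h$ and vectors $\beta_h$ are zero.*

*Proof.* Fix $h$. For each $k\ne h$, choose $u_k$ with $u_k\cdot w_k=0$ and $u_k\cdot w_h=1$. Differentiating twice along $u_k$ removes the term of index $k$. After all these derivatives, we have
$$\gamma F(w_h\cdot x)+(\beta_h\cdot x)F'(w_h\cdot x)=0,$$
where $F=f^{(2M-2)}$ and $\gamma=\alpha_h+2\sum_{k\ne h}\beta_h\cdot u_k$.

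Since $F'\not\equiv0$, differentiation in directions orthogonal to $w_h$ shows that $\beta_h=\kappa w_h$ for some $\kappa$. Hence $\gamma F(t)+\kappa tF'(t)=0$, and the Taylor coefficients of $F$ at $0$ satisfy $(\gamma+\kappa i)F_i=0$. Infinitely many of them are nonzero, so $\gamma=\kappa=0$. ∎

We also use an elementary fact. A space of analytic functions of dimension at least $n$ interpolates arbitrary values on almost every $n$-tuple of points, because some evaluation determinant is a nonzero analytic function of the points.

#### 3.4.1 Case of generic inputs

Put $q=\lceil N_P/(N_I+N_S)\rceil$. Take $qN_S$ units with nonzero, pairwise non-proportional input weights, and divide them into $N_S$ groups of size $q$. Give each unit of group $\sigma$ the $\sigma$-th basis vector of $\mathbb R^{N_S}$ as its output weights.

Let $V_\sigma$ be the space spanned by

- the functions $f(w_h\cdot x)$, for all $h$;
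- the functions $(\beta\cdot x)f'(w_h\cdot x)$, for $h$ in group $\sigma$ and $\beta\in\mathbb R^{N_I}$.

Every element of $V_\sigma$ is a first-order variation of output $\sigma$ that leaves the other outputs unchanged. By Lemma 5, $\dim V_\sigma=q(N_S+N_I)\ge N_P$. For almost all inputs, every $V_\sigma$ therefore interpolates arbitrary values, and the Jacobian of $g$ is onto. Lemma 1 gives a rule with $2qN_S$ units.

Lemma 5 also provides $N_P$ fixed units that interpolate on almost all inputs. Solving for their output weights gives a linear rule with $N_P$ units. ∎

#### 3.4.2 Case of inputs on parallel lines

Write $d=N_I$, and let $x^1,\dots,x^d$ be the coordinates of $x$. Put $q=\lceil(N_L+1)/(N_I+N_S)\rceil$. Form the spaces $V_\sigma$ as above, using distinct vectors $w_h$ whose last coordinate is 1.

Let $V'_\sigma\subset V_\sigma$ be the hyperplane on which the coefficients of the functions $f(w_h\cdot x)$ sum to zero. Its dimension is at least $N_L$. We can thus choose points $y_1,\dots,y_{N_L}$, with positive first coordinates, on which every $V'_\sigma$ interpolates arbitrary values. Since $f$ has finite limits and $tf'(t)\to0$, each $\phi\in V'_\sigma$ tends to $0$ at both ends of every line parallel to the last basis vector $e_d$.

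For $R>0$ and $1\le k\le J$, define
$$A_kx=\big(x^1,\dots,x^{d-1},R(x^d-kx^1)\big),\qquad x_{l,k}=A_k^{-1}y_l.$$
For fixed $l$, the inputs $x_{l,k}$ lie on one line of direction $e_d$.

Take $J$ copies of the network, the $k$-th with input weights $A_k^{\mathsf T}w_h$. The first-order variations of output $\sigma$ alone now include $\phi\circ A_k$, for all $k$ and all $\phi\in V'_\sigma$. Moreover,
$$\phi(A_kx_{l,k'})=\phi\big(y_l+R(k'-k)\,y_l^1\,e_d\big).$$
This equals $\phi(y_l)$ if $k'=k$, and tends to $0$ as $R\to\infty$ otherwise. The evaluation matrix thus tends to a block diagonal matrix of full row rank, and the Jacobian is onto for large $R$.

Fix such weights. Some maximal minor of the Jacobian is a nonzero analytic function of the positions of the lines and of the inputs on them. So the Jacobian is onto for almost all these positions. Lemma 1 gives a rule with
$$2JqN_S\le\frac{2N_PN_S}{N_I+N_S}+2JN_S$$
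units. ∎

## 4 DISCUSSION

The lower bound needs both properties of the rule. For gaussian units and few outputs, either property alone can be had with about half as many units.

**Proposition 2** *Let $f(t)=e^{-t^2}$ and $N_P\ge N_I\ge2$, and suppose that any $N_I$ inputs are linearly independent. With $N_H=N_S\lceil N_P/(N_I-1)\rceil+1$, there is an exact continuous rule, and there is also an exact odd rule.*

*Proof.* In the manner of Baum [3], divide the inputs into $\lceil N_P/(N_I-1)\rceil$ groups $G_k$ of at most $N_I-1$ points. Choose $u_k$ orthogonal to $G_k$ and to no other input. Choose linear maps $B_k:\mathbb R^{N_P}\to\mathbb R^{N_I}$ such that $B_ky\cdot x_p=y_p$ for $x_p\in G_k$. As $R\to\infty$, the map
$$y\mapsto\Big(\sum_kf\big((Ru_k+B_ky)\cdot x_p\big)\Big)_p$$
converges in $C^1$, on compact sets, to $y\mapsto(f(y_p))_p$. The limit is a local diffeomorphism at $(1,\dots,1)$. For large $R$, the map therefore has a continuous right inverse near $f(1)(1,\dots,1)$.

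One more unit, with zero input weights, subtracts the constant $f(1)$. All small target columns are then learned exactly, with continuous weights. Use one such subnetwork for each output, share the constant unit, and rescale the output weights. This gives the continuous rule.

For an odd rule, apply it to one target from each pair $\pm T$, and negate the output weights for the other. ∎

The lower bound extends to trainable thresholds and to the usual unbounded transfer functions. The thresholds count as weights in Definition 1.

**Proposition 3** *Let the hidden units compute $f(w_h\cdot x+b_h)$. Every exact, continuous, odd rule satisfies*
$$N_H\ge\frac{2(N_P-\nu)N_S}{\max(N_I+1,N_S)+N_S+8}$$
*in each of the following cases:*

*(a) $f$ is the gaussian, ReLU, softplus, SiLU or GELU, the inputs are arbitrary, and $\nu=N_I+1$;*

*(b) $f$ is tanh or the logistic function, the inputs lie on $N_L$ parallel lines, and $\nu=N_L$.*

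*Proof.* Repeat section 3.3.1 with atoms $(w,b)\in\mathbb R^{N_I+1}$. In case (b), use the third row of the table, with $U=\{(w,b):w\cdot u>0\}$. In case (a), use the second row, with $U=\{(w,b):w\ne0\}$. Here $f(t)-f(-t)$ is $0$ or $t$, so $\mu_W=0$ implies that $\varphi_W$ is affine. We accordingly keep the targets whose columns are orthogonal to all affine functions of the inputs.

Only property 1 needs a new proof. Suppose that a nonempty sum $\sum_h\alpha_hf(w_h\cdot x+b_h)$ is affine, where the $\alpha_h$ are nonzero and the $(w_h,b_h)\in U$ are distinct up to sign. We derive a contradiction.

For the smooth functions, restrict to a generic affine line, adjust signs, and differentiate twice. This gives $\sum_hc_hf''(\lambda_ht+\theta_h)=0$, with $c_h\ne0$, $\lambda_h>0$ and distinct pairs $(\lambda_h,\theta_h)$.

- For the gaussian and GELU, $f''$ is a nonzero polynomial multiplied by a gaussian. The term whose pair is lexicographically smallest dominates as $t\to+\infty$, so the sum is not zero.
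- For softplus, SiLU, tanh and the logistic function, $f''$ is meromorphic. Its poles are exactly the odd multiples of a number $\zeta$, equal to $\mathrm i\pi$ or $\mathrm i\pi/2$. A term with largest $\lambda_h$ has a pole at $(\zeta-\theta_h)/\lambda_h$ which no other term shares, so the sum is not zero.

For ReLU, first rescale each $(w_h,b_h)$ used by the rule to length 1. A unit with $(w_h,b_h)=0$ is replaced by any normalized unit with zero output weights. The functions are unchanged and the weights remain bounded, so property 1 is needed only for normalized units. The terms of the sum then have their kinks on distinct hyperplanes, and the sum is not affine. ∎

Exactness entered the lower bounds only to ensure that $g(W(T))$ is not orthogonal to $T$. They therefore hold for every continuous odd rule with $\|g(W(T))-T\|<1$ on $\mathbb S$. Below the stated size, such a rule does no better than the zero network on some target.

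It is natural to try to prove Proposition 1 by applying the ordinary Borsuk–Ulam theorem to a few linear measurements of $\mu_T$. This cannot give the factor 2. When $d$ and $m$ are powers of 2, Chisholm [5] shows that at least $d(m-1)+1$ continuous test functions are needed to detect every nonzero real measure with at most $m$ atoms in $\mathbb R^d$. That is nearly the whole weight count.

## 5 CONCLUSION

For transfer functions such as the gaussian, the doubling construction of [10] is asymptotically optimal among continuous odd rules. With $N_I=1000$, $N_S=10$ and $N_P=101000$ generic inputs, the bounds of [10] are 1000 and 2000 hidden units. Theorem 1 shows that such a rule needs at least 1985, and that 2000 suffice. When $N_S=N_I$, it needs at least $(N_P-1)N_I/(N_I+4)$ units, so adapting the first layer saves very little over linear interpolation.

Two questions are left open. We do not know whether the constant 8 can be removed. For tanh and the logistic function, the factor 2 is proved for inputs on few parallel lines, and not for inputs in general position.

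## References

[1] J. F. Adams. Vector fields on spheres. *Ann. of Math.*, 75:603–632, 1962.

[2] M. F. Atiyah. *K-Theory*. Benjamin, 1967.

[3] E. B. Baum. On the capabilities of multilayer perceptrons. *J. of Complexity*, 4:193–215, 1988.

[4] S. Bubeck, R. Eldan, Y. T. Lee, and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. In *NeurIPS*, 2020.

[5] M. E. Chisholm. $k$-regular mappings of $2^n$-dimensional Euclidean space. *Proc. Amer. Math. Soc.*, 74:187–190, 1979.

[6] F. R. Cohen, R. L. Cohen, N. J. Kuhn, and J. A. Neisendorfer. Bundles over configuration spaces. *Pacific J. Math.*, 104:47–54, 1983.

[7] F. R. Cohen and D. Handel. $k$-regular embeddings of the plane. *Proc. Amer. Math. Soc.*, 72:201–204, 1978.

[8] M. C. Crabb. A Borsuk–Ulam theorem for cyclic $p$-groups. arXiv:2211.08087, 2022.

[9] R. A. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63:469–478, 1989.

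[10] A. Elisseeff and H. Paugam-Moisy. Size of multilayer networks for exact learning: analytic approach. In *Advances in Neural Information Processing Systems 9*, pages 162–168, 1996.

[11] L. Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.

[12] L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. arXiv:2308.02001, 2023.

[13] E. D. Sontag. Feedforward nets for interpolation and classification. *J. Comp. Syst. Sci.*, 45:20–48, 1992.

[14] S. Stolz. The level of real projective spaces. *Comment. Math. Helv.*, 64:661–674, 1989.

[15] S.-W. Yang. Order of the canonical vector bundle on $C_n(k)/\Sigma_k$. *Illinois J. Math.*, 25:136–146, 1981.

[16] J. Zhang, Y. Zhang, M. Hong, R. Sun, and Z.-Q. Luo. When expressivity meets trainability: fewer than $n$ neurons can work. In *NeurIPS*, 2021.
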